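# NAMA: Nested Annealed Mirror Ascent and the Cost of Best-of-N in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$N$ sampling comes within $\varepsilon$ of every policy whose trajectory law is at most $C$ times that of a reference policy. It uses $O(C\log(1/\varepsilon))$ rollouts and no function approximation, but it requires deterministic transitions. For stochastic environments with arbitrarily many states, existing planners either cost exponentially much in the horizon $H$ or need a small class of policies, values or models. We develop NAMA, an annealed mirror ascent method over unrestricted policies whose iteration count does not depend on $H$. With $(H|\mathcal A|K/\varepsilon)^{O(K/\varepsilon)}$ simulator calls, it comes within $\varepsilon$ of every policy at KL divergence at most $K$ from the reference. The exponent falls to $O(K\log(1/\varepsilon))$ if the divergence is bounded from every state and the reference probabilities are at least $e^{-K}$. We prove lower bounds that match both exponents up to a logarithmic factor. Under coverage $C$, the cost is quasi-polynomial in all parameters and equals $H^{\widetilde\Theta(\log C)}$ at constant accuracy. In particular, best-of-$N$ has no polynomial-cost extension to stochastic environments.

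## 1 Introduction

Planning with a simulator is a basic way to act in a Markov decision process (MDP) that is too large to enumerate. Sparse sampling (Kearns et al., 2002) has a cost independent of the number of states and exponential in the horizon. Later planners improve the dependence on accuracy (Grill et al., 2016, 2019; Beck et al., 2023). The exponential dependence on the horizon is unavoidable if one must compete with all policies (Kearns et al., 2002; see also arXiv:2612.24076).

Often a reference policy is available, such as a pretrained language model, and one only asks to compete with the policies near it. With deterministic transitions, this makes planning easy: draw $N$ reference trajectories and replay the best. The required $N$ is governed by how well the reference covers the comparator (Huang et al., 2025). The method fails once the agent interacts with a random user, tool or physical system. The best simulated trajectory may owe its return to luck, and it cannot be replayed.

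Known guarantees that avoid the exponential cost in stochastic environments are of two kinds. The first assumes a small hypothesis class. Importance sampling and trajectory trees pay for the complexity of a policy class (Kearns et al., 1999; Jia et al., 2023), and other methods need a realizable class of values or models (Xie et al., 2021; Foster et al., 2025). The second assumes special structure, namely optimal stopping (Chen and Goldberg, 2018) or convex problems with exogenous noise (Zhang and Jaillet, 2025; Cetin et al., 2025). This leaves open whether closeness to a reference policy is enough by itself. To our knowledge, nothing was known between the lower bound inherited from deterministic environments and the exponential upper bound of sparse sampling.

We show that closeness makes the cost polynomial in the horizon, and we determine the degree of that polynomial up to a logarithmic factor. For two actions, a uniform reference and large $H$, the exponents of $H$ are as follows.

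| Comparators | Upper bound | Lower bound |
|---|---|---|
| KL at most $K$ from the initial state | $O(K/\varepsilon)$ | $\widetilde\Omega(K/\varepsilon)$ |
| KL at most $K$ from every state | $O(K\log(1/\varepsilon))$ | $\widetilde\Omega(K\log(1/\varepsilon))$, for $K\gtrsim\log\log(1/\varepsilon)$ |
| Density ratio at most $C$, constant $\varepsilon$ | $O(\log C)$ | $\Omega(\log C/\log\log C)$ |

The upper bounds come from NAMA, which alternates regularized policy evaluation with a state-wise mirror ascent step while lowering the regularization. Evaluating such iterates by nested simulation costs exponentially much in the number of iterations, as Hong et al. (2024) point out. Standard iteration bounds grow with the horizon (Agarwal et al., 2021), so they give no gain over sparse sampling. Our main technical result is an iteration bound that is free of the horizon. The lower bounds rest on a different effect: when an outcome is decided by many small steps, it is expensive to learn whether the agent or the environment controls them.

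Section 2 sets up the problem. Section 3 describes the method, and Section 4 implements it with a simulator. Section 5 states the bounds, and Section 6 lists what remains open.

## 2 Preliminaries

**Markov decision processes and planning:** We consider an MDP with horizon $H$, a countable state space, a finite action set $\mathcal A$, a transition kernel $P$ and an initial state $s_0$. A state records the whole history. The states therefore form a tree, and history-dependent policies are included. Each terminal state $s$ carries the total return $R(s)\in[0,1]$. We write $V^\pi(s)=\mathbb E_s^\pi[R(s_H)]$ and $Pf(s,a)=\mathbb E_{s'\sim P(\cdot\mid s,a)}f(s')$.

A *planner* plays one episode. Between real steps it may call a simulator, which returns a draw from $P(\cdot\mid s,a)$ for any action $a$ and any state $s$ seen so far. At such states it can also read $R$ and the reference policy $\mu(\cdot\mid s)$. Its *cost* is the largest number of calls it makes in an episode. It is *$\varepsilon$-competitive* with a class $\Pi$ if its expected return is at least $\sup_{\pi\in\Pi}V^\pi(s_0)-\varepsilon$.

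**Divergence budgets and coverage:** Let $\mathrm{kl}_{\pi\|\pi'}(s)=\mathrm{KL}(\pi(\cdot\mid s)\,\|\,\pi'(\cdot\mid s))$. The divergence between the trajectory laws of $\pi$ and $\mu$ started at $s$ is
$$\mathcal K^\pi(s)=\mathbb E^\pi_s\sum_t \mathrm{kl}_{\pi\|\mu}(s_t).$$
We study three comparator classes:
$$\Pi_{\rm KL}(K)=\{\pi:\mathcal K^\pi(s_0)\le K\},\qquad \Pi_{\rm all}(K)=\{\pi:\sup_s\mathcal K^\pi(s)\le K\},$$
$$\Pi_{\rm cov}(C)=\Big\{\pi:\ \prod_{t<H}\frac{\pi(a_t\mid s_t)}{\mu(a_t\mid s_t)}\le C\ \text{ almost surely under }\pi\Big\}.$$
None of them is parametric, and $\Pi_{\rm cov}(C)\subseteq\Pi_{\rm KL}(\log C)$. Actions with $\mu(a\mid s)=0$ are discarded.

## 3 Annealed mirror ascent for planning

Algorithm 1 is stated as if it updated all states at once. Section 4 computes only the entries that are needed.

> **Algorithm 1: Annealed mirror ascent**
>
> **Input:** a number of iterations $T$ and a threshold $\Gamma\in[1,\infty]$.
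>
> **Initialization:** $\pi_0=\mu$ and $\eta_0=0$. The set $F_0$ consists of the terminal states, with $\rho=R$ and $\kappa=0$.
>
> **For** $k=0,\dots,T-1$:
>
> 1. *Policy evaluation.* For $s\notin F_k$, obtain estimates $\widehat D_k(s)$ of $D^{\pi_k}_{F_k}(s)$ and $\widehat U_k(s)$ of $U^{\pi_k}_{F_k,\eta_k}(s)$. Form $F_{k+1}$ by adding to $F_k$ every $s$ with $\widehat D_k(s)\ge4\Gamma$. For these states, set $\kappa(s)=3\Gamma$ and $\rho(s)=(\widehat U_k(s)+3\Gamma)/\eta_k$.
> 2. *Policy improvement.* Set $\eta_{k+1}=\eta_k+(1+\eta_k/\Gamma)/200$. For $s\notin F_{k+1}$, obtain estimates $\widehat Q_k(s,a)$ of $PU^{\pi_k}_{F_{k+1},\eta_{k+1}}(s,a)$, and set $\pi_{k+1}(a\mid s)\propto\mu(a\mid s)e^{\widehat Q_k(s,a)}$.
>
> **Output:** the policy $\widehat\pi$ that keeps a counter $k$, initially $T$. At a nonterminal state $s$, it decreases $k$ until $s\notin F_k$ and then plays $\pi_k(\cdot\mid s)$.

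### 3.1 Policy evaluation: regularized values and frozen states

A *frozen set* $F$ contains all terminal states. Each $s\in F$ carries a return $\rho(s)$ and a charge $\kappa(s)\ge0$, which never change. With $\tau$ the hitting time of $F$, define
$$J_F^\pi(s)=\mathbb E_s^\pi\rho(s_\tau),\qquad D_F^\pi(s)=\mathbb E_s^\pi\Big[\sum_{t<\tau}\mathrm{kl}_{\pi\|\mu}(s_t)+\kappa(s_\tau)\Big],\qquad U^\pi_{F,\eta}=\eta J_F^\pi-D_F^\pi .$$

Each iterate will be nearly optimal for $U$. Suppose it spends much more divergence from $s$ than any comparator is allowed to. Its return from $s$ must then already exceed theirs, so we freeze $s$ and commit to the current policy there. The divergence at the remaining states stays bounded, which lets $\eta_k$ grow geometrically. When $\Gamma=\infty$, no state is added to $F_0$ and $\eta_k=k/200$.

### 3.2 Policy improvement: mirror ascent

For $s\notin F$, the regularized advantage is
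$$u^\pi_{F,\eta}(s,a)=PU^\pi_{F,\eta}(s,a)-\log\frac{\pi(a\mid s)}{\mu(a\mid s)}-U^\pi_{F,\eta}(s).\tag{1}$$
It has mean zero under $\pi(\cdot\mid s)$. With exact estimates, the update is $\pi_{k+1}\propto\pi_k\exp(u^{\pi_k}_{F_{k+1},\eta_{k+1}})$, a mirror ascent step of unit length.

This step is soft policy iteration, which is known to converge quadratically near the optimum (Cen et al., 2022). We measure distance to the optimum by the total variance of the advantage along a trajectory. In this measure, the region of quadratic convergence has constant radius for every horizon.

## 4 A simulation-based algorithm

### 4.1 Nested Monte Carlo evaluation

Arrange the estimates in $2T$ layers. Layer $2k+1$ holds $\widehat D_k$ and $\widehat U_k$, and layer $2k+2$ holds $\widehat Q_k$. Each target is an expectation over rollouts whose policy and stopping rule are determined by earlier layers. Computing entries on demand is also the approach of Zhang and Jaillet (2025) and Cetin et al. (2025).

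> **Algorithm 2: NAMA**
>
> **Input:** $T$, $\Gamma$ and a batch size $n\ge2$.
>
> **Procedure** $\mathrm{Fill}(j,s)$:
>
> 1. Return if $j=0$, if $s$ is terminal, or if this call has been completed before.
> 2. Call $\mathrm{Fill}(j-1,s)$. Return if the earlier layers have frozen $s$.
> 3. Compute and store layer $j$ at $s$ by averaging over $n$ fresh rollouts from $s$, or $n$ per first action if $j$ is even. Call $\mathrm{Fill}(j-1,s')$ at each state $s'$ that a rollout samples.
>
> **At each real state $s$:** call $\mathrm{Fill}(2T,s)$ and act according to $\widehat\pi$.

### 4.2 A variant for arbitrary action spaces

If actions can only be sampled from $\mu$, a simpler method gives a weaker exponent. It uses the reward-weighted update of Dayan and Hinton (1997). Let $\pi_0=\mu$. To draw from $\pi_{k+1}(\cdot\mid s)$, simulate $\pi_k$ from $s$ to the end of the episode. Accept the first action with probability $(1+\varepsilon R)/(1+\varepsilon)$, and otherwise repeat. Proposition 1 analyzes this variant.

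## 5 Theoretical analysis

The proofs are in Appendix B. Beyond the setting of Section 2, we use one condition, which is vacuous when $\Gamma=\infty$.

**Assumption 1.** Every nonzero probability $\mu(a\mid s)$ is at least $e^{-\Gamma}$.

Put $\zeta=10^{-3}H^{-2}$. The schedule gives $\eta_T=T/200$ if $\Gamma=\infty$, and $\eta_T=\Gamma\big((1+\frac1{200\Gamma})^T-1\big)$ otherwise.

**Theorem 1.** *Under Assumption 1, NAMA has cost at most $M=H(2|\mathcal A|nH)^{2T}$. For every policy $\pi^\dagger$ with $\sup_s\mathcal K^{\pi^\dagger}(s)\le\Gamma$, its expected return satisfies*
$$V^{\pi^\dagger}(s_0)-\mathbb E[R]\le\underbrace{\frac{\mathcal K^{\pi^\dagger}(s_0)+1}{\eta_T}}_{\text{optimization error}}+\underbrace{2M\exp\Big(-\frac{2n\zeta^2}{(\eta_T+2HT)^2}\Big)}_{\text{simulation error}}.$$

The optimization error does not involve the horizon, the number of states or the size of a policy class. It decays as $1/T$ for $\Gamma=\infty$ and geometrically for finite $\Gamma$. A polynomial batch size makes the simulation error negligible.

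**Corollary 1.** *Let $K\ge1$, $C\ge3$ and $\varepsilon\le1/2$. There are $\varepsilon$-competitive planners with the following costs.*

*(a) For $\Pi_{\rm KL}(K)$ and any $\mu$: $(H|\mathcal A|K/\varepsilon)^{O(K/\varepsilon)}$.*

*(b) For $\Pi_{\rm all}(K)$, if all nonzero $\mu(a\mid s)$ are at least $e^{-K}$: $(H|\mathcal A|K/\varepsilon)^{O(K\log(1/\varepsilon))}$.*

*(c) For $\Pi_{\rm cov}(C)$ and any $\mu$: the smaller of the bound in (a) with $K=\log C$, and*
$$\exp\big(O(\log^2(CH|\mathcal A|/\varepsilon)\,\log(1/\varepsilon))\big).$$

**Proposition 1.** *For any action space and $T=\lceil2K/\varepsilon^2\rceil$, the policy $\pi_T$ of Section 4.2 is $\varepsilon$-competitive with $\Pi_{\rm KL}(K)$. In expectation, an episode uses at most $H(4H)^T$ simulator calls and reference samples.*

The exponents in Corollary 1 are close to the best possible for any planner.

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ such that the following holds. Let $\varepsilon\le1/64$ and $K\ge1$, and take one of these cases:*

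*(a) $\Pi=\Pi_{\rm KL}(K)$ and $d=K/\varepsilon$;*

*(b) $\Pi=\Pi_{\rm all}(K)$ and $d=K\log(1/\varepsilon)$, with $K\ge c_1\log d$;*

*(c) $\Pi=\Pi_{\rm cov}(C)$ and $d=\log C$.*

*Suppose $d\ge c_1$ and $H\ge d^{c_1}$. A planner that is $\varepsilon$-competitive with $\Pi$ on all MDPs with horizon $H$, two actions and uniform $\mu$ has cost at least $H^{c_0d/\log d}$. In case (c) with $\varepsilon\le1/C$, its cost is at least $H^{c_0\log C}$. These bounds hold even if the transitions are known and any state may be queried.*

Taking $C=H$ rules out any cost polynomial in $C$ and $H$, even at constant accuracy. Together with Corollary 1(c), this shows that planning under coverage has quasi-polynomial cost.

## 6 Conclusion

A divergence budget around a reference policy removes the exponential dependence on the horizon from simulation-based planning, with no function approximation. The degree of the resulting polynomial must grow with the budget, and we have determined it up to a logarithmic factor.

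Two gaps remain. One is that logarithmic factor. The other is the joint dependence on $C$ and $\varepsilon$: when both $C$ and $1/\varepsilon$ are polynomial in $H$, our bounds are $\exp(\Omega(\log^2H))$ and $\exp(O(\log^3H))$. The constants in the upper bounds are large, so these results classify the problem and do not yet give a practical planner.

# Appendix

## A Further discussions

### A.1 Comparisons with existing works: the upper bound

In a deterministic environment, let $\pi\in\Pi_{\rm cov}(C)$ and $p=\Pr^\pi(R>r)$. All of $N$ reference rollouts miss $\{R>r\}$ with probability at most $e^{-Np/C}\le1-p+e^{-N/C}$. Integrating over $r$ shows that best-of-$N$ loses at most $e^{-N/C}$. The superpolynomial cost in Theorem 2(c) is therefore due to random transitions.

Our analysis has the predictor–corrector form of path-following methods. The quantity that controls it is a discrete analogue of the BMO norm of a martingale. Tevzadze (2008) uses that norm to solve quadratic backward stochastic differential equations by splitting the terminal condition into small pieces. Our schedule for $\Gamma=\infty$ uses the same idea. Freezing is the additional device that gives a geometric rate.

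### A.2 Comparisons with existing works: the lower bound

The lower bound of Kearns et al. (2002) hides one rewarding path, which no covered policy can follow when $C$ is small. Our instances instead hide who controls a Wright–Fisher population. The query bound uses the switching argument for random permutations and functions (Bellare and Rogaway, 2006). It also delays reading a hidden bit until a conflict occurs, as in composition theorems for query complexity (Gavinsky et al., 2019).

## B Technical proofs

### B.1 Analysis of Algorithm 1

Given a frozen set $F$, let $\mathsf G^\pi f(s)=\mathbb E_s^\pi\sum_{t<\tau}f(s_t)$. For a bounded function $g(s,a)$, let $\pi g(s)$ and $\mathrm{Var}_\pi g(s)$ be its mean and variance over $a\sim\pi(\cdot\mid s)$. Define
$$\|g\|_{\pi,F}=\max\Big\{\sup_{s\notin F,\,a}\big(g(s,a)-\pi g(s)\big),\ \ \sup_s\sqrt{\mathsf G^\pi\mathrm{Var}_\pi g(s)}\Big\}.$$
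This functional is subadditive and positively homogeneous, and it does not increase when $F$ grows. Write $g\simeq g'$ if $g-g'$ depends only on $s$. In that case $\|g\|_{\pi,F}=\|g'\|_{\pi,F}$. Lemmas 1–5, used below, are proved in Appendix C.

**Proposition 2.** *Suppose Assumption 1 holds and every estimate in Algorithm 1 is within $\zeta$ of its target. If $\sup_s\mathcal K^{\pi^\dagger}(s)\le\Gamma$, then*
$$V^{\pi^\dagger}(s_0)-V^{\widehat\pi}(s_0)\le\frac{\mathcal K^{\pi^\dagger}(s_0)+1}{\eta_T}.$$
*Moreover, $0\le\rho\le1$ and $\log(\pi_k/\mu)\le k$.*

**Proof.** Write $V^\dagger$ and $\mathcal K^\dagger$ for the comparator's functions. The reference $\mu$ is always an admissible comparator. Let $J_k,D_k,U_k,u_k$ refer to $(\pi_k,F_k,\eta_k)$. We prove by induction that:

- **(I1)** $\|u_k\|_{\pi_k,F_k}\le0.02$ and $\log(\pi_k/\mu)\le k$.
- **(I2)** On $F_k$, we have $V^\dagger\le\rho\le1$ and $\eta_k(\rho-V^\dagger)\ge\kappa-\mathcal K^\dagger$.

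For $k=0$ we have $u_0=0$, and terminal states have $\rho=V^\dagger$ and $\kappa=\mathcal K^\dagger=0$. Assume both claims for $k$.

*Step 1: comparison with $\pi^\dagger$.* By (I2) and the Markov property at $\tau$, we have $U^{\pi^\dagger}_{F_k,\eta_k}\ge\eta_kV^\dagger-\mathcal K^\dagger$. Lemma 5 and (I1) then give, at every state,
$$U_k\ge\eta_kV^\dagger-\mathcal K^\dagger-0.002.\tag{2}$$

*Step 2: freezing.* Let $s\in F_{k+1}\setminus F_k$. Then $D_k(s)\ge4\Gamma-\zeta$. Since $D_0=0$, this forces $k\ge1$ and $\eta_k>0$. By the definition of $\rho$,
$$\eta_k\rho(s)\le\eta_kJ_k(s)-D_k(s)+\zeta+3\Gamma\le\eta_kJ_k(s).\tag{3}$$
In particular, $\rho(s)\le1$. In the other direction, (2) gives
$$\eta_k\big(\rho(s)-V^\dagger(s)\big)\ge3\Gamma-\mathcal K^\dagger(s)-0.003\ge\Gamma.$$
Since $\eta_{k+1}\ge(1+\frac1{200\Gamma})\eta_k$, replacing $\eta_k$ by $\eta_{k+1}$ increases the left side by at least $0.005$. This proves (I2) at $s$ for $k+1$. On $F_k$, (I2) persists because $\rho\ge V^\dagger$ and $\eta_{k+1}\ge\eta_k$.

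Now let $\widetilde J,\widetilde D,\widetilde U,\widetilde u$ refer to $(\pi_k,F_{k+1},\eta_k)$, and abbreviate $\|\cdot\|=\|\cdot\|_{\pi_k,F_{k+1}}$. On $F_{k+1}$ we have $|\eta_k\rho-\kappa-U_k|\le\zeta$ and $\kappa\le D_k$. Taking expectations at the hitting time of $F_{k+1}$ yields
$$|\widetilde U-U_k|\le\zeta,\qquad\widetilde D\le D_k.$$
Hence $0\le\widetilde D\le5\Gamma$ at every state. Also $\widetilde u\simeq u_k+P(\widetilde U-U_k)$, so Lemma 1(a) gives $\|\widetilde u\|\le0.022$.

*Step 3: annealing.* By (1),
$$u^{\pi_k}_{F_{k+1},\eta_{k+1}}\simeq\widetilde u+\frac{1+\eta_k/\Gamma}{200}\,P\widetilde J.$$
Lemma 1(b) gives $\|P\widetilde J\|\le1$. For finite $\Gamma$ we need a second bound. With $\ell=\log(\pi_k/\mu)$,
$$\eta_kP\widetilde J\simeq\widetilde u+\ell+P\widetilde D.$$
Off $F_{k+1}$ we have $\widetilde D-\pi_kP\widetilde D=\mathrm{kl}_{\pi_k\|\mu}\ge0$, so Lemma 1(b) gives $\|P\widetilde D\|\le5\Gamma$.

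Assumption 1 gives $\ell\le\Gamma$. Since $\pi_k\ell\ge0$, also $\ell-\pi_k\ell\le\Gamma$. By Lemma 3,
$$\mathsf G^{\pi_k}\mathrm{Var}_{\pi_k}\ell\le(\Gamma+2)\widetilde D\le15\Gamma^2.$$
Thus $\|\ell\|\le4\Gamma$ and $\|\eta_kP\widetilde J\|\le10\Gamma$. For every $\Gamma$, we conclude that
$$\|u^{\pi_k}_{F_{k+1},\eta_{k+1}}\|\le0.022+\frac{11}{200}\le0.08.$$
Lemma 4 now gives (I1) for $k+1$, which completes the induction.

*Step 4: the output policy.* Let $V^{(k)}(s)$ be the return of $\widehat\pi$ started at $s$ with counter $k$. We show that $V^{(k)}\ge J_k$ by induction on $k$.

The policy follows $\pi_k$ until it reaches some $s'\in F_k$. If $s'$ is terminal, it collects $\rho(s')$. Otherwise $s'\in F_{j+1}\setminus F_j$ for some $j<k$, and the counter drops to $j$. The expected return from there is $V^{(j)}(s')\ge J_j(s')\ge\rho(s')$, by (3). This proves the claim.

Finally, $\eta_TJ_T\ge U_T$ because $D_T\ge0$. Apply (2) with $k=T$ at $s_0$. ∎

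### B.2 Proof of Theorem 1

*Cost.* Let $b_j$ bound the number of simulator calls made by $\mathrm{Fill}(j,s)$. We may take $b_0=0$ and
$$b_j=b_{j-1}+|\mathcal A|nH(1+b_{j-1}).$$
So $1+b_j\le(2|\mathcal A|nH)^j$, and an episode costs at most $M$. A batch makes at least two calls of its own and produces at most two estimates. Hence at most $M$ estimates are computed.

*Corrected tables.* Give each pair $(j,s)$ an independent random seed that drives its rollouts. These seeds define the layers at all states, and Algorithm 2 reads part of the resulting tables.

Define *corrected* tables from the same seeds, one layer at a time. Compute each estimate and its target from the corrected earlier layers. If they differ by more than $\zeta$, replace the estimate by the target. The corrected tables always satisfy the hypothesis of Proposition 2, and they are independent of the real episode. A planner using them therefore loses at most the optimization error.

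*Probability of a replacement.* In the corrected tables, every one-step divergence is at most $T$. If a nonterminal state is ever frozen, the first iteration where this happens gives $4\Gamma-\zeta\le HT$. Thus $\kappa\le HT$ always, and each rollout statistic lies in an interval of length $W=\eta_T+2HT$. Condition on all seeds except that of $(j,s)$. By Hoeffding's inequality, each estimate at $(j,s)$ is replaced with probability at most $p=2e^{-2n\zeta^2/W^2}$.

*Coupling.* Algorithm 2 does not read the seed of $(j,s)$ until it has decided to compute that entry. The decision therefore depends only on the other seeds and on the randomness of the real episode. Consequently, the expected number of estimates that Algorithm 2 computes and the corrected tables replace is at most $Mp$.

If there is no such estimate, induction on the order of completion shows that all computed entries equal the corrected ones. The two planners then act identically. Returns lie in $[0,1]$, so their expected returns differ by at most $Mp$. ∎

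### B.3 Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** Take $\Gamma=\infty$ in (a) and $\Gamma=K$ in (b). Choose the least $T$ with $\eta_T\ge4K/\varepsilon$. The optimization error is then at most $\varepsilon/2$. We have $T=O(K/\varepsilon)$ in (a) and $T=O(K\log(1/\varepsilon))$ in (b). Since $\log M=O(T\log(2|\mathcal A|nH))$, a batch size $n=(H|\mathcal A|K/\varepsilon)^{O(1)}$ makes the simulation error at most $\varepsilon/2$.

The first bound in (c) follows from $\Pi_{\rm cov}(C)\subseteq\Pi_{\rm KL}(\log C)$. For the second, let $\pi\in\Pi_{\rm cov}(C)$ and $w_t=\prod_{i<t}\pi(a_i\mid s_i)/\mu(a_i\mid s_i)$. Along trajectories of $\pi$ we have $\mathcal K^\pi(s_t)\le\log(C/w_t)$. Also, $1/w_t$ is a nonnegative supermartingale that starts at $1$. With $K_0=\log(2C/\varepsilon)$, Ville's maximal inequality gives
$$\Pr\nolimits^\pi\big(\exists t:\ \mathcal K^\pi(s_t)>K_0\big)\le\varepsilon/2.$$
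Let $\pi^\dagger$ follow $\pi$ until the first such state and follow $\mu$ from then on. It belongs to $\Pi_{\rm all}(K_0)$ and loses at most $\varepsilon/2$ against $\pi$.

Now replace $\mu$ by $(1-\frac1{2H})\mu+\frac1{2H}\mathrm{Unif}(\mathcal A)$. Every trajectory divergence increases by at most $1$, and all reference probabilities become at least $1/(2H|\mathcal A|)$. Apply (b) with accuracy $\varepsilon/2$ and $K=K_0+1+\log(2H|\mathcal A|)$. ∎

**Proof of Proposition 1.** Let $V_k=V^{\pi_k}$. The rejection sampler produces exactly
$$\pi_{k+1}(\mathrm da\mid s)=\frac{1+\varepsilon PV_k(s,a)}{1+\varepsilon V_k(s)}\,\pi_k(\mathrm da\mid s).$$
This tilt is increasing in $PV_k$, so $V_{k+1}\ge V_k$ by policy improvement.

Let $\Delta_k$ be the KL divergence from the trajectory law of $\pi^\dagger\in\Pi_{\rm KL}(K)$ to that of $\pi_k$. Jensen's inequality gives $\log(1+\varepsilon PV_k)\ge P\log(1+\varepsilon V_k)$. Telescoping along a trajectory of $\pi^\dagger$,
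$$\Delta_k-\Delta_{k+1}\ge\mathbb E^{\pi^\dagger}\log(1+\varepsilon R)-\log(1+\varepsilon V_k(s_0))\ge\varepsilon\big(V^{\pi^\dagger}(s_0)-V_k(s_0)\big)-\frac{\varepsilon^2}2.$$
Summing over $k<T$ gives $V^{\pi^\dagger}(s_0)-V_T(s_0)\le K/(\varepsilon T)+\varepsilon/2\le\varepsilon$.

A draw needs at most two trials on average. The worst expected cost $b_k$ of a draw from $\pi_k$ therefore satisfies $b_0=1$ and $b_{k+1}\le2H(b_k+1)$. Hence $b_T\le(4H)^T$. ∎

### B.4 Proof of Theorem 2

Fix $k\ge1$ with $H\ge2^{52}k^8$. Let $m$ be the largest power of two not exceeding $H^{1/4}$, so that $m\ge2^{12}k^2$ and $m\ge H^{1/5}$. Let $\delta\in(\frac1{8k},\frac12]$ be a power of two, and put
$$L=6km,\qquad\theta=(1-\delta)^k\ge2^{-k}.$$
Let $\Sigma$ be the set of bit strings of length $m\log_2m$. It has $m^m$ elements, as many as there are maps $[m]\to[m]$.

*Step 1: the instance.* In a **round**, the agent chooses $a\in\Sigma$ one bit at a time. With the last bit, the environment draws a uniform $z\in\Sigma$. A **block** consists of $L+1$ rounds, and its complete histories are called **exits**.

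Each block has a hidden type $y\in\{0,1\}$ and gives every exit a hidden label, as follows. Start from a fixed $x_0:[m]\to\{0,1\}$ with $\delta m$ ones. In round $t$, after history $h$, set $x_t=x_{t-1}\circ\phi_t$, where
$$\phi_t=\begin{cases}\Phi_h(a_t)&\text{if }y=1\text{ and }t\le L,\\ \Phi_{h,a_t}(z_t)&\text{otherwise.}\end{cases}$$
The tables $\Phi$ are independent, uniformly random bijections from $\Sigma$ to the maps $[m]\to[m]$. The label of the exit is $x_{L+1}(1)$.

The first action of the episode selects one of two blocks, with types $Y$ and $1-Y$ for a uniform bit $Y$. Each exit leads to a new block whose type is the label of that exit. After $k$ levels of blocks, the last label is the return.

Before level $j$, an independent coin lets the episode continue with probability $\sigma_j$, and otherwise the return is zero. Put $\sigma=\prod_j\sigma_j$. The construction uses $1+k(L+1)m\log_2m\le m^4\le H$ steps, and we pad it with idle steps. The transitions are public, and only the terminal returns are hidden. We show that a planner of cost $N\le H^{k/20}$ is suboptimal on some instance.

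*Step 2: choosing the wrong block.* Fix the tables. In a block of type $0$, each $\phi_t$ is uniform given the past and $a_t$, whatever the agent does. So the label is $1$ with probability exactly $\delta$. If the first action selects the block of type $0$, the episode survives with all labels $0$ with probability $\sigma\theta$. The expected return is then at most $\sigma(1-\theta)$. It is always at most $\sigma$.

*Step 3: a good comparator.* In a block of type $1$, let $X$ be the conditional probability under $\mu$ that the label is $1$. It is a martingale that starts at $\delta$. During the first $L$ rounds it changes only through the agent's bits. After round $t\le L$, its value $X_t$ is the fraction of ones in $x_t$.

Under $\mu$, given the past, $mX_t$ is binomial with parameters $m$ and $X_{t-1}$. Hence
$$\mathbb E^\mu[X_L(1-X_L)]=\delta(1-\delta)(1-1/m)^L.$$
Consider the policy that chooses each bit of the first $L$ rounds with probability proportional to the resulting value of $X$. Its running density ratio in these rounds is $X/\delta\le1/\delta$. It obtains label $1$ with probability
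$$\mathbb E^\mu[X_L^2]/\delta\ge1-e^{-6k}.$$

Our comparator selects the top block of type $1$ and follows this policy. It switches permanently to $\mu$ if it enters a block of type $0$, or if $X$ falls below $\delta\theta/(32k)$ in the first $L$ rounds of a block. Under the comparator, $\delta/X$ is a supermartingale in these rounds. So the latter event has probability at most $\theta/(32k)$ per block. Since $ke^{-6k}\le2^{-k}/32\le\theta/32$,
$$V^{\pi^\dagger}(s_0)\ge\sigma(1-\theta/16).\tag{4}$$
The density ratio of $\pi^\dagger$ is at most $2\delta^{-k}$.

*Step 4: replacing bijections by functions.* The planner reads at most $N$ terminal returns before its first action. Replace every table by a uniformly random function. Under lazy sampling, the two experiments can be coupled until two entries of one table receive the same map.

Each query opens at most one new entry in a table that already has entries, because all later tables on its path are new. So the planner's view changes by at most $N^2/m^m\le1/8$ in total variation. After the replacement, all values $\Phi_h(a)(i)$ and $\Phi_{h,a}(z)(i)$ are independent and uniform on $[m]$.

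*Step 5: simulating a block without its type.* The label of an exit is $x_0(i_0)$, where $i_{L+1}=1$ and $i_{t-1}=\phi_t(i_t)$. We compute this trace backwards, storing $\phi_t(i_t)$ under the key $(h,a_t,z_t,i_t)$:

- If the key is present, use its value.
- If it is absent, $t\le L$, and a key $(h,a_t,z',i_t)$ with $z'\ne z_t$ is present, declare a **clash** and read the type $y$. Copy the stored value if $y=1$, and draw a fresh uniform value if $y=0$.
- Otherwise, draw a fresh uniform value.

This sampler is exact for both types, and it reads $y$ only at a clash.

Consider the $j$-th distinct exit queried in the block, and condition on the entire past. Its trace starts with a fresh draw. Once it meets a stored key, it follows an earlier trace and cannot clash any more.

A first clash therefore requires an earlier exit that first differs from this one at some $z_t$. It also requires the freshly drawn index $i_t$ to equal that exit's index at round $t$. Each earlier exit determines at most one such $t$. So this query causes the first clash with probability at most $(j-1)/m$.

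If $q$ distinct exits of the block are queried in total, where $q$ may be random, then
$$\Pr(\text{the block reads its type})\le\Pr(q>\sqrt m)+\sum_{j\le\sqrt m}\Pr(q\ge j)\,\frac{j-1}m\le\frac{2\,\mathbb Eq}{\sqrt m}.\tag{5}$$

*Step 6: composing the levels.* Run an independent sampler for every block. When a block reads its type, it queries one exit of its parent. By induction from the top level, this reproduces the experiment of Step 4 exactly.

Let $q_j$ be the total number of distinct exits queried at level $j$. Let $q_0$ be the number of top blocks that read their types. Then $q_k\le N$, and summing (5) over blocks gives $\mathbb Eq_{j-1}\le(2/\sqrt m)\,\mathbb Eq_j$. Since $N\le m^{k/4}\le(\sqrt m/8)^k$,
$$\Pr(Y\text{ is read})\le(2/\sqrt m)^kN\le1/4.$$
Given that $Y$ has not been read, it is still uniform and independent of the first action. In the original experiment, the first action is therefore wrong with probability at least $\frac12\cdot\frac34-\frac18=\frac14$.

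By Step 2, the planner's return averaged over instances is at most $\sigma(1-\theta/4)$. By (4), on some instance it loses at least
$$\tfrac3{16}\,\sigma\theta.\tag{6}$$

*Step 7: parameters.* Take $k=\lfloor cd/\log d\rfloor$ for a small absolute constant $c$. For large $c_1$, the hypotheses give $k\ge1$ and $H\ge2^{52}k^8$. Choose $\delta\in(\frac1{8k},\frac1{4k}]$. Then $\theta\ge3/4$, so (6) exceeds $\sigma/8$.

(a) Let $\sigma_1=8\varepsilon$ and $\sigma_j=1$ for $j>1$. Then $\mathcal K^{\pi^\dagger}(s_0)\le\log2+8\varepsilon k\log(8k)\le K$.

(b) Let every $\sigma_j=(8\varepsilon)^{1/k}$. From any state, the current block contributes at most $\log(32k/(\delta\theta))\le\log(400k^2)$ to the divergence. This bound also covers the first action. Each later block contributes at most $\log(8k)$ times the probability of surviving to it. Using $\sum_{i\ge1}e^{-ix}\le1/x$ and $\varepsilon\le1/64$,
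$$\sup_s\mathcal K^{\pi^\dagger}(s)\le\log(400k^2)+\frac{2k\log(8k)}{\log(1/\varepsilon)}.$$
Each term is at most $K/2$ for small $c$ and large $c_1$.

(c) Let $\sigma=1$. The density ratio is at most $2(8k)^k\le C$.

In each case $\pi^\dagger\in\Pi$ and the loss exceeds $\varepsilon$. An $\varepsilon$-competitive planner therefore has cost greater than $H^{k/20}$.

For the last claim, take $\delta=1/2$, $\sigma=1$ and $k=\lfloor\log_2C\rfloor-3$. The density ratio is at most $2^{k+1}\le C$, and (6) is at least $3/(2C)>\varepsilon$. ∎

## C Supporting lemmas

Fix $F$ and $\eta$, and write $U^\pi=U^\pi_{F,\eta}$, $u^\pi=u^\pi_{F,\eta}$ and $\|\cdot\|_\pi=\|\cdot\|_{\pi,F}$. Throughout, $\rho$, $\kappa$ and $\log(\pi/\mu)$ are bounded, as they are in Algorithm 1. Telescoping $U^\pi$ along a trajectory of any $\pi'$ gives
$$U^{\pi'}-U^\pi=\mathsf G^{\pi'}\big(\pi'u^\pi-\mathrm{kl}_{\pi'\|\pi}\big).\tag{7}$$

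**Lemma 1.** *(a) If $|g|\le b$, then $\|g\|_\pi\le2\sqrt H\,b$.*

*(b) If $0\le f\le b$ at all states and $\pi Pf\le f$ off $F$, then $\|Pf\|_\pi\le b$.*

**Proof.** Part (a) follows from $g-\pi g\le2b$ and $\mathrm{Var}_\pi g\le b^2$. In (b), clearly $Pf-\pi Pf\le b$. Let $h=b-f$, so that $\pi Ph\ge h\ge0$ off $F$. Then
$$\mathrm{Var}_\pi Pf\le\pi P(h^2)-(\pi Ph)^2\le\pi P(h^2)-h^2.$$
Under $\mathsf G^\pi$, the right side telescopes to at most $b^2$. ∎

**Lemma 2 (Change of measure).** *If $f\ge0$ and $\sup_s\mathsf G^\pi f(s)\le b$, then for every $\pi'$,*
$$\mathsf G^{\pi'}f\le2b\big(\log2+\mathsf G^{\pi'}\mathrm{kl}_{\pi'\|\pi}\big).$$

**Proof.** We use Khasminskii's moment argument. For $S=\sum_{t<\tau}f(s_t)$,
$$S^j\le j!\sum_{t_1\le\dots\le t_j<\tau}f(s_{t_1})\cdots f(s_{t_j}).$$
Repeated conditioning gives $\mathbb E_s^\pi S^j\le j!\,b^j$, and so $\mathbb E_s^\pi e^{S/(2b)}\le2$. The KL divergence between the stopped trajectory laws of $\pi'$ and $\pi$ is $\mathsf G^{\pi'}\mathrm{kl}_{\pi'\|\pi}(s)$. Apply the Donsker–Varadhan inequality $\mathbb E_{\nu'}Z\le\log\mathbb E_\nu e^Z+\mathrm{KL}(\nu'\|\nu)$ to $Z=S/(2b)$. ∎

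**Lemma 3.** *If $\ell=\log(\pi/\mu)\le\Gamma$, then $\mathrm{Var}_\pi\ell\le(\Gamma+2)\,\mathrm{kl}_{\pi\|\mu}$.*

**Proof.** For $y\le0$ we have $y^2\le2(e^{-y}-1+y)$. For $y\ge0$, the function
$$(2+y)(e^{-y}-1+y)-y^2=(2+y)e^{-y}-2+y$$
vanishes at $0$ and has derivative $1-(1+y)e^{-y}\ge0$. Thus $y^2\le(\Gamma+2)(e^{-y}-1+y)$ for all $y\le\Gamma$. Put $y=\ell$ and average under $\pi$, using $\pi e^{-\ell}=1$. ∎

**Lemma 4 (One improvement step).** *Suppose $\|u^\pi\|_\pi\le0.08$, and let $\pi'\propto\mu\exp(PU^\pi+\xi)$ with $|\xi|\le\zeta$. Then $\|u^{\pi'}\|_{\pi'}\le0.02$ and $\log(\pi'/\pi)\le1$.*

**Proof.** Let $g=u^\pi+\xi-\pi\xi$, $v=\mathrm{Var}_\pi g$ and $z=\log\pi e^g$. Then $\pi g=0$ and $\log(\pi'/\pi)=g-z$. Lemma 1(a) gives $\|g\|_\pi\le0.082$. Hence $g\le1$ and $\mathsf G^\pi v\le b:=0.082^2$.

For $x\le1$ we have $e^x\le1+x+x^2$ and $0\le x(e^x-1)\le2x^2$. Therefore
$$0\le z\le v,\qquad\mathrm{kl}_{\pi'\|\pi}\le\pi'g=e^{-z}\,\pi\big(g(e^g-1)\big)\le2v.$$
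In particular, $\log(\pi'/\pi)\le1$. Lemma 2 gives $\mathsf G^{\pi'}v\le2b(\log2+2\,\mathsf G^{\pi'}v)$. The quantity $\mathsf G^{\pi'}v$ is finite, so
$$\mathsf G^{\pi'}v\le\frac{2b\log2}{1-4b}\le0.01.$$

Next, $\pi'u^\pi-\mathrm{kl}_{\pi'\|\pi}=z+\pi\xi-\pi'\xi$. By (7), $U^{\pi'}-U^\pi=B_0+B_1$, where
$$B_0=\mathsf G^{\pi'}z\in[0,0.01],\qquad|B_1|\le2H\zeta.$$
By (1) and the definition of $\pi'$,
$$u^{\pi'}\simeq PB_0+(PB_1-\xi).$$
Since $z\ge0$, Lemma 1(b) gives $\|PB_0\|_{\pi'}\le0.01$. Lemma 1(a) gives $\|PB_1-\xi\|_{\pi'}\le6H^{3/2}\zeta\le0.006$. Adding the two bounds completes the proof. ∎

**Lemma 5 (Near-optimality).** *If $\|u^\pi\|_\pi\le0.02$, then $U^{\pi'}\le U^\pi+0.002$ at every state, for every $\pi'$.*

**Proof.** Fix a state at which $\Delta=\mathsf G^{\pi'}\mathrm{kl}_{\pi'\|\pi}$ is finite. At any other state $U^{\pi'}=-\infty$. Let $v=\mathrm{Var}_\pi u^\pi$ and $b=0.02^2$. Since $2u^\pi\le1$, the Donsker–Varadhan inequality for a single action gives
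$$\pi'u^\pi\le\tfrac12\mathrm{kl}_{\pi'\|\pi}+\tfrac12\log\pi e^{2u^\pi}\le\tfrac12\mathrm{kl}_{\pi'\|\pi}+2v.$$
By (7) and Lemma 2,
$$U^{\pi'}-U^\pi\le4b(\log2+\Delta)-\tfrac12\Delta\le4b\log2\le0.002.\qquad∎$$
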